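# Estimating RNA–Protein Dependence Without Paired Cells from Unequal Half-Lives at Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

How RNA and protein vary together is usually measured in paired cells, because their separate distributions do not determine it. We prove that the kinetics of gene expression can supply the missing information. We assume one population at steady state, first-order translation and degradation, half-lives that vary randomly between genes, and noise that is weakly correlated between genes. Transcription may follow any stationary process of bounded variance, provided its co-expression pattern is not tuned to the half-lives. Given the half-lives and average abundances of q genes, N RNA profiles and N protein profiles from different cells, an explicit estimator recovers the q² RNA–protein covariances with mean squared error O((log m)/m), where m = min(q, N). In the worst case, no estimator improves on order 1/(n + m), even with n additional paired cells. The unpaired cells are thus worth m paired cells, up to constants and a logarithm. With equal half-lives they can be worth none. With unknown half-lives, a convex regression across genes still recovers the covariances, and each cell's RNA signatures from its proteins, consistently as m grows.

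## Introduction

A cell's proteins are a delayed record of its RNA. Each protein averages the recent history of its transcript over a time set by its half-life, and half-lives differ widely between genes [1]. The covariances between transcripts and proteins within a population, which we call the dependence, therefore reflect both regulation and turnover. Measuring them directly requires paired cells, in which both modalities are observed.

A recent study asked how far unpaired cells reduce this requirement [2]. Shrinking a paired estimate along the principal axes of unpaired cells saved a factor of about three. Without paired cells, population averages identified the dependence only along directions in which populations differ, and prediction within blood cell types failed. Other approaches dispense with pairs by assuming that corresponding features agree [3], that the two modalities share a geometry [4], that they are linear mixtures with distinguishable shared components [5] or that the true pairing maximizes correlation [6].

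Kinetics gives constraints of another kind. Hilfinger, Norman and Paulsson showed that first-order translation fixes the correlation of a protein with its own transcript, however transcription is regulated [7]. This concerns q of the q² entries of the dependence. The other entries involve the order in which genes are activated, which a steady-state snapshot does not reveal in general [8]. Joly-Smith, Wang and Hilfinger showed that reporters engineered to share a promoter, but with unequal lifetimes, carry information about that promoter's dynamics [9]. Related work in control theory completes a partly observed covariance by seeking a forcing of low rank [10].

Here we show that, under first-order kinetics at steady state, a large panel of genes with randomly varying half-lives acts as its own set of reporters. We first estimate the whole dependence from unpaired cells of one population and the half-lives. The regulation need not be linear, Markovian, reversible, sparse or of low rank. We then prove that the error is optimal up to a logarithm, which gives the number of paired cells that unpaired cells replace. Finally, we show that recovery remains consistent when the half-lives are unknown. To our knowledge, no earlier result recovers the dependence from unpaired cells with the regulatory dynamics left unspecified.

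## Results

### Turnover ties the two modalities together

Consider q ≥ 2 genes whose RNA and protein are both assayed. We express each quantity as its deviation from its population average, divided by that average, and treat the averages as known. Translation rates and capture efficiencies cancel on this scale. Transcription $f_j$, RNA $x_j$ and protein $y_j$ then follow

$$\dot x_j=\gamma_j(f_j-x_j),\qquad \dot y_j=\delta_j(x_j-y_j),\tag{1}$$

where $\gamma_j$ and $\delta_j$ are the RNA and protein turnover rates. The process $f(t)\in\mathbb R^q$ is stationary and mean-square continuous, and $(x,y)$ is the stationary solution.

An assay returns $\tilde x=x(0)+e$ or $\tilde y=y(0)+e'$. The dependence is $\theta=\mathbb E\,\tilde x\tilde y^{\top}$. We observe N copies of $\tilde x$ and N copies of $\tilde y$, all independent. We make three assumptions, with fixed constants $0<a<b$, $\kappa>0$ and $M\ge1$, and fixed intervals $J_1,J_2\subset[a,b]$ of positive length.

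**A1 (regulation).** There is a matrix $K$ with diagonal entries at most $M$, fixed before the rates are drawn, such that $\mathbb E f(0)f(0)^\top\preceq K$.

**A2 (unequal half-lives).** The pairs $(\gamma_j,\delta_j)\in[a,b]^2$ are independent between genes. The density of $\gamma_j$ is at least $\kappa$ on $J_1$. Given $\gamma_j$, the density of $\delta_j$ is at least $\kappa$ on $J_2$.

**A3 (noise).** For some $\sigma\ge1$, both $\mathbb E ee^\top$ and $\mathbb E e'e'^\top$ are at most $\sigma^2I$. Also $\mathbb E(|\tilde x|^2-Mq)_+^2\le M^2$, and likewise for $\tilde y$.

If transcription does not depend on the turnover rates, A1 only bounds its variance, because $K$ can be its covariance. A1 also allows feedback through any number of programs, $f=Az$, with fixed loadings $A$ whose rows have squared length at most $M$, and with $\mathbb Ezz^\top\preceq I$. In A2, the distributions may differ between genes and depend on $K$, so half-life may be associated with function.

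In A3, the errors need not be independent of the signal. For molecular and counting noise that is uncorrelated between genes, $\sigma^2$ need only bound each gene's noise variance. The tail condition holds for large $M$ if, for example, $f$ is bounded and the errors are conditionally independent given $f$, with bounded conditional eighth moments.

We score an estimate by its mean squared error per entry, $\mathbb E\|\hat\theta-\theta\|_F^2/q^2$, which we call its risk. The expectation is over cells, with the rates held fixed. Throughout, $m=\min(q,N)$, and $c,C>0$ depend only on $a,b,\kappa,M,J_1,J_2$ unless stated otherwise.

### Unpaired cells and half-lives determine the dependence

At steady state, the covariance of two proteins does not change with time. Without noise, this gives

$$\delta_i\theta_{ij}+\delta_j\theta_{ji}=(\delta_i+\delta_j)\,\mathbb E y_iy_j .\tag{2}$$

The case $i=j$ is the relation of ref. 7. For two different genes, (2) is one equation in two unknowns. The rest of the panel supplies the missing equation.

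**Theorem 1.** *Assume (1) and A1–A3, and let $m\ge2$. With probability at least $1-1/q$ over the rates, the following holds simultaneously for all transcription processes and errors that satisfy A1 and A3. The estimator (7), which uses the rates and the unpaired cells but not $K$, has*

$$\frac{\mathbb E\|\hat\theta-\theta\|_F^2}{q^2}\le C\left(\frac{\log 2m}{m}+\frac{\sigma^2}{q}\right).$$

The estimator has three steps (Methods). First, it combines the proteins of similarly expressed genes into a readout of each gene's transcription that has the same time response for every gene. Second, it uses these readouts to find weighted sums of proteins that approximate weighted sums of RNAs. Each such sum is a quantity that both assays measure. Third, it combines the covariances of these shared quantities with (2).

No two genes need to be regulated identically. Along a strong axis of co-expression, many genes contribute, and their half-lives cover the available range. Along a weak axis the construction can fail, but such axes add little to the error. If the mean squared entry of $\theta$ stays bounded away from zero and $\sigma$ is fixed, the recovered fraction of the dependence tends to 100% as $m$ grows.

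The noise term also covers moderate errors in the model. Suppose that tabulated rates satisfy A2 and that the true rates, also in $[a,b]$, differ from them by at most $\epsilon$. The discrepancy acts as noise with $\sigma^2$ of order $\epsilon^2q$, and so adds order $\epsilon^2$ to the risk.

### Unpaired cells replace up to one paired cell per gene

The next result shows that both limits in Theorem 1, the number of cells and the number of genes, are real.

**Theorem 2.** *Assume (1), and suppose that $n$ independent paired cells are also observed.*

*(a) In the setting of Theorem 1, with $\sigma$ fixed, some estimator has risk at most $C/(n+m/\log 2m)$, where $C$ may depend on $\sigma$.*

*(b) Let $K=(I+\mathbf 1\mathbf 1^\top)/2$ and $n+N\ge1$. For all rates in $[a,b]$, every estimator has risk at least $c/(n+m)$ for some noise-free system that satisfies A1 and A3.*

*(c) Suppose instead of A2 that all $\gamma_j$ are equal and all $\delta_j$ are equal, with values in $[a,b]$. For some $K$, every estimator then has worst-case risk at least $c/(n+1)$, whatever $q$ and $N$.*

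With $N=0$, the optimal worst-case risk is of order $1/n$. Parts (a) and (b) therefore place the worth of the unpaired cells between $m/\log 2m$ and $m$ paired cells, up to constants. Once the unpaired cells outnumber the genes, only a larger panel or paired cells can improve the worst-case rate by more than a logarithm.

Part (c) shows where the information comes from. Suppose that cells move around a cycle. If all proteins lag their transcripts by the same phase, reversing the cycle changes the dependence but neither snapshot. With unequal half-lives, long-lived proteins lag further, and this reveals the direction.

### The half-lives need not be known

Regard random variables as vectors, with covariance as the inner product. The diagonal of (2) then says that $x_j-y_j$ is perpendicular to $y_j$. Whatever its half-life, a protein lies on the sphere whose diameter joins the origin to its RNA.

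This suggests a second estimator. Compute each gene's loadings $\ell^x_j$ and $\ell^y_j$ on the leading principal axes of each modality separately, and align the two sets of axes by the convex problem

$$\hat T\in\arg\min_{\|T\|\le1}\ \frac1q\sum_j\big|\langle T\ell^x_j-\ell^y_j,\ \ell^y_j\rangle\big| .\tag{3}$$

Here genes play the part that paired cells play in an ordinary regression. The alignment gives a matrix $\hat W$ that predicts a cell's RNA as $\hat W^\top\tilde y$ (Methods). We call $q^{-1/2}\zeta^\top\tilde x$, for $|\zeta|\le1$, an RNA signature. The sum over any gene set, divided by $q$, is an example.

**Theorem 3.** *Assume (1) and A1–A3 with $\sigma$ fixed; the density condition on $\gamma_j$ is not needed. For each $\varepsilon>0$ there are a rule for choosing the axes in (3) and a number $m_0$, both depending only on $\varepsilon$, $\sigma$ and the fixed constants, with the following property. Let $m\ge m_0$ and exclude a set of rates of probability at most $1/q$. For every system satisfying A1 and A3, with probability at least $1-\varepsilon$ over the unpaired cells,*

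$$\sup_{|\zeta|\le1}\ \mathbb E_{\rm new\ cell}\big\{q^{-1/2}\zeta^\top(\tilde x-\hat W^\top\tilde y)\big\}^2\le\varepsilon ,$$

*and the implied estimate of the dependence satisfies $\|\hat\theta-\theta\|_F^2/q^2\le\varepsilon$. Neither estimate uses the rates or any paired cell.*

Because the prediction holds cell by cell, it also captures nonlinear dependence. The joint distribution of any $p$ RNA signatures and the whole protein profile lies within quadratic Wasserstein distance $\sqrt{p\varepsilon}$ of the distribution obtained by predicting those signatures from the proteins.

## Discussion

Two marginal distributions alone do not fix a joint distribution [2], and the theorems do not contradict this. They use the fact that each protein is made from a known transcript, together with a kinetic law for how it is made. Under that law, variation between genes can do the work that ref. 2 asked of variation between populations. The argument needs only one population, so it applies in principle within a cell type, where population averages were least informative.

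The results also give a second role to the leading principal axes. In ref. 2 they direct a small paired sample to where the dependence lies. Here they are the directions along which enough genes vary together for their delays to be compared. The benefit grows with the number of genes assayed in both modalities, which makes it most relevant to large protein panels, such as those of single-cell mass spectrometry [11].

### Limitations

**Kinetics.** Both samples must come from the same stationary population, and measurements must be proportional to abundance. Regulation of translation or degradation is covered only through A3. If it shifts a large share of the proteins together, $\sigma^2$ can be of order $q$, and Theorem 1 then gives no guarantee.

**Scope.** The theorems concern genes assayed in both modalities. They control the average error over gene pairs, not the error for each pair. A1 and A2 exclude systems in which co-expression determines the half-lives.

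**Rates.** A logarithmic gap remains in Theorem 2, and one of its lower-bound constructions uses Gaussian fluctuations and feedback. The constants grow as the spread of half-lives shrinks and may be large. Theorem 3 proves consistency, with no useful rate. We have not tested the estimators on data, and make no claim about their accuracy for current antibody panels.

### Conclusions

Under first-order kinetics at steady state, with randomly varying half-lives and weakly correlated noise, unpaired cells determine RNA–protein dependence with an error that vanishes as the numbers of cells and genes grow. When the half-lives are known, these cells are worth min(q, N) paired cells in the worst case, up to constants and a logarithm.

## Methods

### Notation

We write $A\lesssim B$ for $A\le CB$, or for $A\preceq CB$ between symmetric operators. Put

$$\lambda=\frac{\log 2m}{m}+\frac{\sigma^2}{q}.$$

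For positive semidefinite matrices, $A\sim B$ means that $A+\lambda I\lesssim B+\lambda I\lesssim A+\lambda I$.

Let $H$ be the Hilbert space of square-integrable random variables, enlarged if necessary to be infinite-dimensional. Time shifts form a strongly continuous group of isometries on the closed span of the $f_j(t)$. By Stone's theorem, its generator $D$, the time derivative, is skew-adjoint. We extend $D$ by zero on the orthogonal complement.

Put $G_s=(s+D)^{-1}$ and $R_s=sG_s$. These operators are normal and commute, and $\|G_s\|\le1/\operatorname{Re}s$. For $r,s>0$,

$$G_r-G_s=(s-r)G_rG_s,\qquad \langle u-R_su,\,R_su\rangle=0 .\tag{4}$$

The second identity holds because $u-R_su=DR_su/s$. At time zero, (1) gives $x_j=R_{\gamma_j}f_j$ and $y_j=R_{\delta_j}x_j$.

We identify a family of vectors $u=(u_1,\dots,u_q)$ with the operator $\zeta\mapsto q^{-1/2}\sum_j\zeta_ju_j$. Its operator norm is $\|u\|$, and $\|u\|_F^2=q^{-1}\sum_j\|u_j\|^2$. Thus $(u^*v)_{ij}=\langle u_i,v_j\rangle/q$ and $\|u^*v\|_F\le\|u\|\|v\|_F$. For a matrix $B$, $(uB)_i=\sum_ju_jB_{ji}$. Let $X=x^*x$, $Y=y^*y$, $\Gamma=\operatorname{diag}(\gamma_j)$, $\Delta=\operatorname{diag}(\delta_j)$ and $\Lambda=\Delta-\Gamma$.

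### Sample covariances

Each observed profile longer than $\sqrt{Mq}$ is scaled down to that length. Let $\hat X$ and $\hat Y$ be the average outer products of the resulting profiles, divided by $q$. Their traces are at most $M$.

The scaling moves $\tilde x$ by a squared distance of at most $(|\tilde x|^2-Mq)_+$, whose expectation is at most $M$. Hence the scaled family $\bar x$, like $\tilde x$, is within $C\sigma/\sqrt q$ of $x$ in operator norm. In particular $\bar x^*\bar x\sim X$, and the same statements hold for proteins. All these families have bounded Frobenius norm, and the sampling variance of $\hat X$ or $\hat Y$ is at most $M^2/N$. Therefore

$$\mathbb E\|\hat X-X\|_F^2+\mathbb E\|\hat Y-Y\|_F^2+\|\theta/q-x^*y\|_F^2\lesssim\lambda .\tag{5}$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_p$ be independent random vectors in a separable Hilbert space, with $\|\xi_i\|^2\le L$. Put $\hat S=p^{-1}\sum_i\xi_i\xi_i^*$, $S=\mathbb E\hat S$ and $\eta=60L\log(2p)/p$. With probability at least $1-1/(2p)$, both $\hat S\preceq2S+\eta I$ and $S\preceq2\hat S+\eta I$.*

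*Proof.* We use Minsker's Bernstein inequality (ref. 12, Theorem 3.1, in the form at the end of its proof, and Section 3.2). Let $Z_i$ be independent, centred, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le U$ and $\|\sum\mathbb EZ_i^2\|\le v$. For $t^2\ge v+Ut/3$,

$$\Pr\Big(\Big\|\sum Z_i\Big\|>t\Big)\le14\,\frac{\operatorname{tr}\sum\mathbb EZ_i^2}{v}\,\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big).$$

Take $Z_i=p^{-1}(S+\eta I)^{-1/2}(\xi_i\xi_i^*-\mathbb E\xi_i\xi_i^*)(S+\eta I)^{-1/2}$ and $U=v=L/(p\eta)$. Then $\sum\mathbb EZ_i^2\preceq vS(S+\eta I)^{-1}$, so the trace ratio is at most $L/\eta\le p$. At $t=1/2$ the probability is at most $14p(2p)^{-6}\le1/(2p)$. Outside this event, $\pm(\hat S-S)\preceq(S+\eta I)/2$. ∎

Applied to the scaled profiles divided by $\sqrt q$, Lemma 1 shows that, with probability at least $1-1/N$,

$$\hat X\sim X,\qquad\hat Y\sim Y.\tag{6}$$

### Estimator

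For this estimator and the proof of Theorem 1, divide RNA $j$ by $\gamma_j$ and protein $j$ by $\gamma_j\delta_j$, keeping the same symbols. Then

$$x_j=G_{\gamma_j}f_j,\qquad y_j=G_{\delta_j}x_j,$$

and (5) and (6) hold with different constants.

For $s\in[a,b]$, let $z(s)=(2s-a-b)/b$, so that $|z(s)|\le1-a/b$. Let $k_s=(z(s)^l)_{l\ge0}\in\ell^2$. Let $\psi$ be the affine function on $J_2$ with $\int\psi=0$ and $\int s\psi(s)\,ds=1$. Define

$$\mu_i=\int_{J_2}\psi(s)(s-\gamma_i)k_s\,ds,\qquad P_{ji}=\langle k_{\delta_j},k_{\delta_i}\rangle,\qquad P'_{ji}=\langle k_{\delta_j},\mu_i\rangle .$$

These matrices are explicit, because $\langle k_r,k_s\rangle=1/\{1-z(r)z(s)\}$. With $\circ$ the entrywise product, the estimator is

$$\begin{aligned}B_1&=(\hat X\circ P+\lambda I)^{-1}(\hat X\circ P'),\\ B_2&=\{\Lambda\hat X\Lambda+(B_1^\top\hat YB_1)\circ P+\lambda I\}^{-1}\Lambda\hat X,\\ \hat\theta&=q\,B_2^\top\{\Lambda(\Delta\hat Y+\hat Y\Delta)-\hat X\}.\end{aligned}\tag{7}$$

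We return to the original scale by forming $\Gamma\hat\theta\Gamma\Delta$. We then project onto the Frobenius ball of radius $2Mq$, which contains $\theta$ by A3.

### Weighting genes to change their half-lives

Call an operator-valued function regular if $\Phi(s)=\sum_lz(s)^l\Phi_l$ on $[a,b]$, with $\|\Phi_l\|\le C(1-c)^l$. The map $u\otimes k_s\mapsto\Phi(s)u$ then extends to the bounded linear map $(u_l)_l\mapsto\sum_l\Phi_lu_l$ on $H\otimes\ell^2$. Constants and $s$ are regular, as are sums and products of regular functions. So is $G_s$, because with $s_0=(a+b)/2$,

$$G_s=\sum_lz(s)^l(-b/2)^lG_{s_0}^{\,l+1},\qquad\|(b/2)G_{s_0}\|\le b/(a+b)<1 .$$

Choose $g_j\in\mathbb R^q$ with $\langle g_i,g_j\rangle=K_{ij}$. By A1, $g_j\mapsto f_j$ extends to a linear contraction. Put $\Xi_j(r,s)=g_j\otimes k_r\otimes k_s$. It follows that each of

$$G_rf_j\otimes k_s,\qquad(s-r)G_rf_j,\qquad f_j\otimes k_s\tag{8}$$

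is the image of $\Xi_j(r,s)$ under a linear map of norm at most $C$ that does not depend on $j$, $r$ or $s$.

Let $\Xi$ be the family $(\Xi_j(\gamma_j,\delta_j))_j$. The next lemma shows that weighted sums of the actual genes imitate genes with other half-lives. The device comes from kernel quadrature [13] and from balancing weights in causal inference [14].

**Lemma 2.** *With probability at least $1-1/q$ over the rates, every family of the form*

$$w_i=\int_{J_2}\nu_i(s)\,\Xi_i(\gamma_i,s)\,ds+\iint_{J_1\times J_2}\chi(r,s)\,\Xi_i(r,s)\,dr\,ds,\qquad|\nu_i|,|\chi|\lesssim1,$$

*admits a matrix $B_0$ with $\|B_0\|\lesssim1$ and $\|\Xi B_0-w\|^2\lesssim\lambda$.*

*Proof.* For every vector $h$, A2 and the Cauchy–Schwarz inequality give

$$\langle h,w_i\rangle^2\lesssim\mathbb E\{\langle h,\Xi_i\rangle^2\mid\gamma_i\}+\mathbb E\langle h,\Xi_i\rangle^2,$$

with expectations over the rates. Apply Lemma 1 to the $\Xi_i$, once conditionally on all the $\gamma_i$ and once unconditionally. This gives $ww^*\lesssim\Xi\Xi^*+\lambda I$, that is, $\|(\Xi\Xi^*+\lambda I)^{-1/2}w\|\lesssim1$. Take $B_0=\Xi^*(\Xi\Xi^*+\lambda I)^{-1}w$. Then $w-\Xi B_0=\lambda(\Xi\Xi^*+\lambda I)^{-1}w$, and both bounds follow. ∎

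The event in Lemma 2 depends only on $K$ and the rates. This is why Theorem 1 holds for all transcription processes at once.

The matrices $B_1$ and $B_2$ are ridge regressions. For families $u$ and $v$, define the residual families

$$\mathcal E_1(B)=(u_j\otimes k_{\delta_j})_jB-(u_i\otimes\mu_i)_i,\qquad\mathcal E_2(B)=\big(u\Lambda B-u,\ (v_j\otimes k_{\delta_j})_jB\big).$$

Put $Q_l(B)=\mathcal E_l(B)^*\mathcal E_l(B)+\lambda B^\top B+\lambda I$. These matrices depend on $u$ and $v$ only through $u^*u$ and $v^*v$. Completing the square shows that $B_l$ minimizes $Q_l$ in the semidefinite order when $u^*u=\hat X$ and $v^*v=B_1^\top\hat YB_1$.

**Lemma 3.** *Let $u^*u\sim\hat X$ and, if $l=2$, let $v^*v\sim B_1^\top\hat YB_1$. If some $B_0$ has $\|B_0\|\lesssim1$ and $\|\mathcal E_l(B_0)\|^2\lesssim\lambda$, then $B_l$ has the same two properties.*

*Proof.* For $\zeta\in\mathbb R^q$, the number $\|\mathcal E_l(B)\zeta\|^2$ is a sum of at most two terms of the form $\sum_{i,j}A_{ij}\langle h_i,h_j\rangle$. Here $A$ is $u^*u$ or $v^*v$, and $h_j$ is one of

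$$(B\zeta)_jk_{\delta_j}-\zeta_j\mu_j,\qquad(\Lambda B\zeta-\zeta)_j,\qquad(B\zeta)_jk_{\delta_j}.$$

Each term is linear and increasing in $A$. At $A=\lambda I$ it is at most $C\lambda(|B\zeta|^2+|\zeta|^2)$. Replacing $A$ by a matrix $A'\sim A$ therefore changes $Q_l(B)$ by at most a constant factor, for every $B$. Since $B_l$ minimizes one version of $Q_l$, the other version satisfies $Q_l(B_l)\lesssim Q_l(B_0)\lesssim\lambda I$. ∎

### Proof of Theorem 1

We work on the events of Lemma 2 and (6).

*Step 1: a common readout of transcription.* Put $V=-\int_{J_2}\psi(s)G_s\,ds$ and $v_i=Vf_i$. Apply Lemma 2 with $\nu_i(s)=\psi(s)(s-\gamma_i)$ and $\chi=0$, followed by the first map in (8). This supplies the matrix $B_0$ that Lemma 3 requires for $l=1$ and $u=x$. Hence $\|B_1\|\lesssim1$ and $\|\mathcal E_1(B_1)\|^2\lesssim\lambda$.

The bounded map $u\otimes k_s\mapsto G_su$ sends $x_j\otimes k_{\delta_j}$ to $y_j$. By (4), it sends $x_i\otimes\mu_i$ to $\int\psi(s)(G_{\gamma_i}-G_s)f_i\,ds=v_i$. Therefore $\|yB_1-v\|^2\lesssim\lambda$, and

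$$v^*v\sim B_1^\top YB_1\sim B_1^\top\hat YB_1 .\tag{9}$$

The readout $V$ loses no frequency. Let $\Psi(s)=-\int_{\inf J_2}^s\psi$. This is a probability density on $J_2$ that vanishes at both ends. Integration by parts shows that, at the spectral value $i\omega$ of $D$, the operator $V$ has symbol

$$V(i\omega)=\int_{J_2}\frac{\Psi(s)}{(s+i\omega)^2}\,ds .$$

This is positive at $\omega=0$. For $\omega\ne0$ it is non-zero, because the imaginary part of the integrand has constant sign. Moreover, $(1+i\omega)^2V(i\omega)\to1$ as $|\omega|\to\infty$. By continuity, $|(1+i\omega)^2V(i\omega)|\ge c$ for all $\omega$. The spectral theorem gives

$$\|G_1^2u\|\lesssim\|Vu\|\quad\text{for all }u\in H.\tag{10}$$

*Step 2: quantities that both assays measure.* Choose an affine function $\alpha$ on $J_1$ with $\int\alpha=0$ and $\int r\alpha(r)\,dr=-1$. Choose an affine function $\beta$ on $J_2$ with $\int\beta=1$ and $\int s\beta(s)\,ds=0$. Apply Lemma 2 with $\nu_i=\psi$ and $\chi(r,s)=\alpha(r)\{r\psi(s)+\beta(s)\}$. These weights satisfy

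$$\int\psi(s)(s-\gamma_i)\,ds=1,\qquad\int\chi(r,s)(s-r)\,ds=0,\qquad\int\chi(r,s)\,dr=-\psi(s).$$

The second map in (8) therefore sends $w_i$ to $x_i$. The third map, followed by $V\otimes I$, sends $w_i$ to zero. The same two maps send $\Xi_j$ to $(\delta_j-\gamma_j)x_j$ and to $v_j\otimes k_{\delta_j}$. By (9), Lemma 3 applies with $l=2$ and gives

$$\|B_2\|\lesssim1,\qquad\|x\Lambda B_2-x\|^2\lesssim\lambda,\qquad\|(v_j\otimes k_{\delta_j})_jB_2\|^2\lesssim\lambda .\tag{11}$$

*Step 3: the dependence.* Let $h_j=G_{\delta_j}f_j$. By (4), $y\Lambda=x-h$. Since $Dy=x-y\Delta$ and $D$ is skew-adjoint, $x^*y+y^*x=\Delta Y+Y\Delta$. Together these give $\Lambda(\Delta Y+Y\Delta)-X=\Lambda x^*y-h^*x$, and hence the exact identity

$$B_2^\top\{\Lambda(\Delta Y+Y\Delta)-X\}-x^*y=(x\Lambda B_2-x)^*y-(hB_2)^*x .\tag{12}$$

By (11), the first term on the right has Frobenius norm at most $C\sqrt\lambda$.

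For the second term, put $\Phi(s)=(1+D)G_s=I+(1-s)G_s$, which is regular. We have $x_j=G_1\Phi(\gamma_j)f_j$, and $G_1$ is normal, so

$$\|(hB_2)^*x\|_F\lesssim\|G_1^*hB_2\|=\|G_1hB_2\| .$$

Next, $G_1h_j=G_1^2\Phi(\delta_j)f_j$, and $V$ commutes with $\Phi(\delta_j)$. Using (10), the regularity of $\Phi$ and (11) in turn,

$$\|G_1hB_2\|\lesssim\|(\Phi(\delta_j)v_j)_jB_2\|\lesssim\|(v_j\otimes k_{\delta_j})_jB_2\|\lesssim\sqrt\lambda .$$

Thus (12) has squared Frobenius norm at most $C\lambda$. Because $\|B_2\|\lesssim1$, (5) lets us replace $X$, $Y$ and $x^*y$ by $\hat X$, $\hat Y$ and $\theta/q$ at an expected squared cost of $C\lambda$. When (6) fails, the final projection bounds the error per entry by a constant, so this event adds at most $C/N\lesssim\lambda$. ∎

### Proof of Theorem 2

*Part (a).* By A3, $\mathbb E|\tilde x|^4$ and $\mathbb E|\tilde y|^4$ are at most $Cq^2$. The average of $\tilde x\tilde y^\top$ over the paired cells therefore has risk at most $C/n$. Use this average if $n\ge m/\log 2m$, and use (7) otherwise.

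For the lower bounds we use the methods of Le Cam and Fano in the following form (ref. 15, Chapter 2). Suppose that $p\ge2$ parameters are pairwise at least $d$ apart. Suppose also that each of their data distributions has Kullback–Leibler divergence at most $c_0\log p$ from one common distribution, where $c_0$ is a small absolute constant. Then every estimator has worst-case mean squared error at least $cd^2$.

*Part (b).* It suffices to prove the bounds $c/(n+N)$ and $c/(n+q)$ separately.

For the first, let every $f_j(t)$ equal one random variable $A$, constant in time. Let $A=\pm1/2$ with probability $\pi/2$ each, and $A=0$ otherwise. Then $x=y=A\mathbf 1$ and $\theta=(\pi/4)\mathbf 1\mathbf 1^\top$, and the data are $n+2N$ copies of $A$. Comparing $\pi=1/2$ with $\pi=1/2+c/\sqrt{n+N}$ gives the bound.

For the second, we realize a prescribed covariance by feedback, as in covariance completion [10]. Let $\Omega$ be antisymmetric with $\|\Omega\|\le a/2$. Put $\Theta=I+\Delta^{-1}\Omega$ and

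$$\Sigma=\begin{pmatrix}4I&\Theta\\ \Theta^\top&I\end{pmatrix},\qquad \mathcal A=\begin{pmatrix}0&-(4I-\Theta)\Delta\\ \Delta(4I-\Theta^\top)&\Omega\end{pmatrix}.$$

The eigenvalues of $\Sigma$ lie in $[1/6,5]$, and $\mathcal A$ is antisymmetric with bounded norm. Let $w=(x,y)$ solve $\dot w=\mathcal A\Sigma^{-1}w$ with $w(0)\sim\mathcal N(0,c_1\Sigma)$. Since $\mathcal A+\mathcal A^\top=0$, this process is stationary.

The lower block row of $\mathcal A$ equals $\Delta(I,-I)\Sigma$, so $\dot y=\Delta(x-y)$. Setting $f=x+\Gamma^{-1}\dot x$ gives (1). Because $f$ is a bounded linear function of $w$, A1 holds for small $c_1$. So does A3, because $\mathbb E(\chi_q^2-2q)_+^2\le\mathbb E(\chi^2_q-q)^4/q^2\le36$.

Neither marginal distribution depends on $\Omega$, whereas $\theta=c_1\Theta$ does. The unpaired cells thus carry no information about $\Omega$. The distribution of $n$ paired cells has divergence at most $Cn\|\Omega\|_F^2$ from the one with $\Omega=0$.

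Take $\Omega=\epsilon S$, where $\epsilon^2=c_2/(n+q)$ and $S$ is antisymmetric with off-diagonal entries $\pm1$. At least half of these sign matrices have $\|S\|\le C\sqrt q$ (ref. 16, Section 4.4), and for small $c_2$ they satisfy $\|\Omega\|\le a/2$. By Hoeffding's inequality, at most a fraction $e^{-q(q-1)/16}$ of all sign matrices differ from a given one in fewer than a quarter of their signs. For large $q$, greedy selection therefore gives $e^{cq^2}$ admissible matrices that are pairwise at least $cq$ apart. The divergences are at most $Cc_2q^2$, so for small $c_2$ the risk is at least $c\epsilon^2$. For bounded $q$, the two matrices $\pm\epsilon S$ suffice.

*Part (c).* Let $f_j(t)=\frac12\cos(U+\varsigma t+\phi_j)$. Here $U$ is a uniform phase, $\varsigma=\pm1$ is independent of $U$ with mean $\bar\varsigma$, and $\phi_j$ alternates between $0$ and a right angle. The covariance $K$ of $f(0)$ does not depend on $\bar\varsigma$. With $l_1=\arctan(1/\gamma)$ and $l_2=\arctan(1/\delta)$,

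$$x_j(0)=r_1\cos(U+\phi_j-\varsigma l_1),\qquad y_j(0)=r_2\cos\{U+\phi_j-\varsigma(l_1+l_2)\},$$

where $c\le r_1,r_2\le1/2$. The uniform phase absorbs the common lag, so neither marginal distribution depends on $\bar\varsigma$. However,

$$\theta_{ij}=\tfrac12r_1r_2\{\cos(\phi_i-\phi_j)\cos l_2-\bar\varsigma\sin(\phi_i-\phi_j)\sin l_2\}.$$

The paired cells are functions of $n$ copies of $(U,\varsigma)$. Comparing $\bar\varsigma=\pm c/\sqrt{n+1}$ gives the bound. ∎

### Learning without half-lives

We return to the original scale, $x_j=R_{\gamma_j}f_j$ and $y_j=R_{\delta_j}x_j$.

Fix $\rho\in(0,1/2)$, to be chosen from $\varepsilon$. As in the spectral regularity lemma [17], we look for a range of eigenvalues that carries little variance. Let $\tau_1=\rho^3$ and $\tau_{l+1}=\tau_l^3$. Let $\tau$ be the first $\tau_l$ for which the eigenvalues of $\hat X$ in $(\tau_l^3,\tau_l]$ sum to at most $\rho^2$. Since $\operatorname{tr}\hat X\le M$, this happens for some $l\le\lceil M/\rho^2\rceil$. Hence $\tau$ is bounded below in terms of $\rho$ and $M$.

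Keep the $d\le M/\tau$ axes of $\hat X$ with eigenvalue above $\tau$, and the at most $M/\tau^2$ axes of $\hat Y$ with eigenvalue above $\tau^2$. Write the retained parts of $q\hat X$ and $q\hat Y$ as $L_x^\top L_x$ and $L_y^\top L_y$, with $L_x$ and $L_y$ of full row rank. Their columns are the loadings in (3). Set

$$\hat W=L_y^\top(L_yL_y^\top)^{-1}\hat TL_x,\qquad\hat\theta=q\hat W^\top\hat Y,$$

with $\hat W=0$ if either set of axes is empty. Then $\|\hat W\|\le\sqrt M/\tau$.

### Proof of Theorem 3

Below, $o(1)$ refers to $m\to\infty$ with $\rho$, $\varepsilon$ and $\sigma$ fixed, uniformly over systems. By (5) and Markov's inequality, $\|\hat X-X\|_F+\|\hat Y-Y\|_F=o(1)$ with probability at least $1-\varepsilon$. We work on this event, with $m$ large.

*Step 1: placing the loadings in $H$.* Write $x=OX^{1/2}$, with $O:\mathbb R^q\to H$ an isometry, and set $\hat x=O\hat X^{1/2}$. Then $\hat x^*\hat x=\hat X$ and $\|\hat x-x\|\le\|\hat X-X\|^{1/2}=o(1)$. Define $\hat y$ in the same way.

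Let $\Pi_x$ and $\Pi_y$ project onto the left singular vectors of $\hat x$ and $\hat y$ that correspond to the retained axes. Identifying the loading spaces with their ranges, we have $\ell^x=\Pi_x\hat x$, $\ell^y=\Pi_y\hat y$ and $\hat y\hat W=\hat T\ell^x$. Extend $\hat T$ by zero to a contraction on $H$.

Put $u=\Pi_xx$. Then $\|u-\ell^x\|_F\le\sqrt d\,\|x-\hat x\|=o(1)$. Separating the eigenvalues of $\hat X$ in $(\tau^3,\tau]$ from the smaller ones gives

$$x=u+u'+u'',\qquad\|u'\|_F\le\rho,\qquad\|u''\|\lesssim\tau^{3/2}.\tag{13}$$

*Step 2: the retained proteins are the response to the retained RNAs.* For a family $p$, let $\mathcal Rp=(R_{\delta_j}p_j)_j$. Since $R_s$ is regular, $\mathcal Rp=\sum_l\Phi_l\,p\operatorname{diag}(z(\delta_j))^l$ with geometrically decaying $\|\Phi_l\|$. Thus $\mathcal R$ is bounded in both norms. Truncating the series after $l_0\lesssim\log(1/\rho)$ terms gives a family $w$ of rank at most $l_0d$ with $\|\mathcal Ru-w\|_F\lesssim\rho$. Because $y=\mathcal Rx$, (13) yields

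$$\hat y=w+w'+w'',\qquad\|w'\|_F\lesssim\rho,\qquad\|w''\|\lesssim\tau^{3/2}.$$

We have $\ell^y-w=\Pi_yw'+\Pi_yw''-(I-\Pi_y)w$. The rank of $\Pi_y$ is at most $M/\tau^2$, so $\|\Pi_yw''\|_F\lesssim\sqrt\tau$. Let $\Pi$ project onto the row space of $w$. Then $(I-\Pi_y)w=(I-\Pi_y)(\hat y-w'-w'')\Pi$, and $\|(I-\Pi_y)\hat y\|\le\tau$. Hence $\|(I-\Pi_y)w\|_F\lesssim\tau\sqrt{l_0d}+\rho$. Since $d\le M/\tau$ and $\tau\le\rho^3$,

$$\|\ell^y-\mathcal Ru\|_F\lesssim\rho .\tag{14}$$

*Step 3: the fitted alignment works for other half-lives.* By (14) and the second identity in (4), for every contraction $T$ on $H$ the objective in (3) is within $C\rho$ of

$$\frac1q\sum_j|\langle(T-I)u_j,R_{\delta_j}u_j\rangle| .$$

The admissible choice $T=\Pi_y\Pi_x$ gives the same objective as $T=I$, so the minimum is at most $C\rho$. Put $F_j(s)=\langle(\hat T-I)u_j,R_su_j\rangle$. Since $|F_j(\delta_j)|\le2M$, we obtain $q^{-1}\sum_jF_j(\delta_j)^2\lesssim\rho$.

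The vector $u_j$ is the image of $p_j=g_j\otimes k_{\gamma_j}$ under a bounded linear map of rank at most $d$, the same for all $j$. Therefore $F_j(s)$ is a bounded bilinear form of rank at most $d$ in $p_j$ and $p_j\otimes k_s$. Equivalently, it is the inner product of $p_j\otimes p_j\otimes k_s$ with one vector of squared norm at most $Cd$.

Apply Lemma 1 to the vectors $p_j\otimes p_j\otimes k_{\delta_j}$, conditionally on the $\gamma_j$. Its conclusion is an operator inequality that depends only on $K$ and the rates, so it applies to this data-dependent vector. By A2,

$$\frac1q\sum_j\int_{J_2}F_j(s)^2\,ds\lesssim\rho+\frac{d\log 2q}{q}\lesssim\rho .\tag{15}$$

*Step 4: passing to a short half-life.* Each $F_j$ extends analytically to $\operatorname{Re}s>0$, with $|F_j(s)|\le2M|s|/\operatorname{Re}s$. For each $s_*\ge1$ there is a constant $C_*$ such that every analytic function with this bound satisfies

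$$|F(s_*)|\le1/s_*+C_*\int_{J_2}|F|^2 .$$

Otherwise, Montel's theorem would give an analytic limit that vanishes on $J_2$ but not at $s_*$. Averaging over $j$ and using (15),

$$|\langle(\hat T-I)u,R_{s_*}u\rangle_F|\lesssim1/s_*+C_*\rho .$$

To replace $R_{s_*}u$ by $u$, expand $(I-R_{s_*})u$ using (13). The term in $x$ contributes at most $C/s_*$, because $(I-R_{s_*})x_j=G_{s_*}Dx_j$ and $Dx_j=\gamma_j(f_j-x_j)$ is bounded. The term in $u'$ contributes at most $C\rho$. The term in $u''$ contributes at most $C\sqrt d\,\tau^{3/2}\lesssim\rho$, because $(\hat T-I)u$ has rank at most $d$. Since $\hat T$ is a contraction,

$$\|\hat Tu-u\|_F^2\le2\langle(I-\hat T)u,u\rangle_F\lesssim1/s_*+(1+C_*)\rho .$$

Finally, $x-\hat y\hat W=(x-u)+(u-\hat Tu)+\hat T(u-\ell^x)$. Replacing $x$ and $\hat y$ by $\tilde x$ and $\tilde y$ changes this by $o(1)$ in operator norm, because $\|\hat W\|\le\sqrt M/\tau$. Hence

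$$\|\tilde x-\tilde y\hat W\|^2\lesssim1/s_*+(1+C_*)\rho+o(1).$$

The left side is the supremum in Theorem 3. The same bound holds for $\|\hat\theta-\theta\|_F^2/q^2$, because

$$(\theta-\hat\theta)/q=(\tilde x-\tilde y\hat W)^*\tilde y+\hat W^\top(\tilde y^*\tilde y-\hat Y).$$

Choose $s_*$ large, then $\rho$ small and then $m_0$ large. ∎

## Data and code availability

The results are theoretical. No data or code were used.
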